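# Sample Complexity of Label Distribution Learning: When More Labels Need Less Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distribution learning (LDL) is evaluated by six standard measures, each of which is known to be sufficient for classification. We ask how much data each measure costs, and whether any is as cheap as classification itself. For the well-specified maximum entropy model with weight norms at most $B$ and $m=e^{\beta B}$ labels, we determine the exponent of the dimension-free minimax sample complexity of all seven tasks. Four different curves appear. Five measures become harder as labels are added and then level off. Chebyshev distance and classification are hardest at $m=e^B$ and then become exponentially *easier*, along two distinct explicit curves. For $1<\beta<2$, every measure needs exponentially more data than classification. The standard algorithm SA-ME attains all four exponents at once. The classification curve also governs multinomial logistic regression from single labels, already in dimension polylogarithmic in $m$.

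## Introduction

In label distribution learning (Geng 2016), each instance is annotated with a probability vector over $m$ labels. A standard learner is SA-ME, which fits a softmax of linear scores by minimizing Kullback-Leibler (KL) divergence. Predictions are judged by six measures, and are often used to classify by taking the label of largest degree.

(Wang and Geng 2019) gives a dimension-free risk bound of order $m^{3/2}/\sqrt n$ for SA-ME when each label's weight vector has bounded norm. It also shows that making any one of the six measures small guarantees good classification. This leaves open what these guarantees cost. Do the six measures need the same amount of data? Do they need more than the classifier they certify? Does the cost really grow with $m$?

Let $B$ be the norm bound. No degree can exceed $e^{2B}/m$, so confident predictions require $B$ to be at least of order $\ln m$. We therefore write $m=\lfloor e^{\beta B}\rfloor$. At fixed small accuracy, the sample complexity turns out to be $e^{\gamma B+o(B)}$, with $\gamma$ as in Table 1.

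**Table 1:** Losses for truth $p$ and prediction $q$, and their exponents $\gamma$. Clark and Canberra are scaled to $[0,1]$.

| Task | Loss $\ell(p,q)$ | $\beta\le1$ | $1<\beta<2$ | $\beta\ge2$ |
|---|---|---|---|---|
| Cosine | $1-p\cdot q/(\lVert p\rVert\lVert q\rVert)$ | $\beta$ | $\beta$ | 2 |
| KL | $\sum_j p_j\ln(p_j/q_j)$ | $\beta$ | 1 | 1 |
| Intersection | $1-\sum_j\min(p_j,q_j)$ | $\beta$ | 1 | 1 |
| Clark | $\big(\frac1m\sum_j(\frac{p_j-q_j}{p_j+q_j})^2\big)^{1/2}$ | $\beta$ | 1 | 1 |
| Canberra | $\frac1m\sum_j\frac{\lvert p_j-q_j\rvert}{p_j+q_j}$ | $\beta$ | 1 | 1 |
| Chebyshev | $\max_j\lvert p_j-q_j\rvert$ | $\beta$ | $g_2(\beta)$ | 0 |
| Classification | $\max_jp_j-p_{\arg\max q}$ | $\beta$ | $g_1(\beta)$ | 0 |

Here $g_i(\beta)=\min_{\lambda\ge0}\{\psi_i(\lambda)-\lambda\beta\}$, where

$$
\psi_1(\lambda)=\frac{(1+\lambda)^2}{\sqrt{1+2\lambda}},\qquad
\psi_2(\lambda)=\begin{cases}\sqrt{1+2\lambda+2\lambda^2+\lambda^3/2},&\lambda\le2,\\ \sqrt{1+4\lambda^2},&\lambda\ge2.\end{cases}
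$$

Both curves decrease from 1 to 0, with $g_1<g_2$ in between. For example, $g_1(1.9)\approx0.224$ and $g_2(1.9)\approx0.320$.

The decrease has a geometric cause. A label can stand out among more than $e^B$ others only if most of them have low scores. This forces the instances to share a direction, which uses up norm that could have separated them.

Our contributions are the following.

1) We prove two inequalities, sharp in the exponent, on how many labels a softmax model can make prominent.
2) We derive risk bounds for SA-ME, and lower bounds for all learners, that establish Table 1.
3) We show that single labels give the same classification exponent. Label distributions thus give no exponential gain in unrestricted dimension, whereas they do in low dimension.

After reviewing related work and notation, we present the upper bounds, the lower bounds, and the comparison with single labels. Two auxiliary proofs are in the appendices.

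## Related Work

The theory of (Wang and Geng 2019) was followed by margin analyses of LDL for classification (Wang and Geng 2021). For per-label norm constraints, the general bounds of (Lei et al. 2019; Foster and Rakhlin 2019) reduce the dependence on labels to $\sqrt m$, up to logarithms. These bounds allow misspecified models, but they increase with $m$. So do the minimax rates of (Abramovich, Grinshtein, and Levy 2021) for sparse multinomial regression. In a Gaussian model, (Abramovich and Pensky 2019) finds that many classes can help for a different reason, namely easier feature selection.

Exact soft labels determine a linear model on the span of the data, a fact used in (Phuong and Lampert 2019; Ghosh et al. 2026). Loss-dependent scaling laws for softmax regression are obtained in (Chen et al. 2026), for Gaussian features and a fixed number of classes.

The sum over labels of the largest attainable degree is the Shtarkov sum (Shtarkov 1987), and its logarithm is maximal leakage (Issa, Wagner, and Kamath 2020). For one-dimensional softmax scores, a harmonic-number bound on it appears in (arXiv:2612.41648). Sizes exponential in a norm bound also occur in attention approximation (Han et al. 2025). Our proofs use the comparison of joint and independent log-likelihoods familiar from mutual information bounds (Cheng et al. 2020), and a Jensen bound on the partition function in the spirit of (Wang et al. 2017). We know of no earlier result that gives the decreasing curves or separates the exponents in Table 1.

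## Preliminary

Instances lie in the Euclidean unit ball $\mathcal X\subset\mathbb R^d$, and labels in $[m]$ with $m\ge2$. The class $\mathcal F(B,m)$ consists of the functions

$$
\eta_j(x)=\frac{\exp(w_j\cdot x)}{\sum_k\exp(w_k\cdot x)},\qquad \|w_j\|\le B .
$$

For an unknown $\eta\in\mathcal F(B,m)$, the learner receives $S=\{(x_i,\eta(x_i))\}_{i=1}^n$, with $x_i$ drawn independently from an unknown $\mathcal D$. The risk of its output $\hat\eta$ is $L_\ell=\mathbb E_{x\sim\mathcal D}\,\ell(\eta(x),\hat\eta(x))$. For classification this is the excess error probability, with ties broken by a fixed rule. Define

$$
R_n(\ell)=\sup_d\ \inf_{\text{learner}}\ \sup_{\mathcal D,\eta}\ \mathbb E L_\ell,\qquad n_\ell(\varepsilon)=\min\{n\ge1:R_n(\ell)\le\varepsilon\}.
$$

Learners may be randomized and need not output a member of the class. SA-ME returns any minimizer of the empirical KL loss over $\mathcal F(B,m)$, so it reproduces every training distribution.

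We write $H$ for entropy and $\operatorname{Cov}(W,X)=\mathbb E[W\cdot X]-\mathbb EW\cdot\mathbb EX$. Vectors $\mathbf e$ with distinct subscripts are orthonormal.

The two curves come from a small optimization problem. A *tuple* is a pair of nonnegative unit vectors $(a,b,c)$ and $(a',b')$. Set

$$
U=bb'+ca',\qquad V=a+aa'+bb'.
$$

**Lemma 1.** *Let $1<\beta<2$. There is a tuple with $c=0$, $V=\beta$ and $U=g_1(\beta)$. There is a tuple with $a\ge c$, $V=\beta$ and $U=g_2(\beta)$. Both $g_i$ are strictly decreasing on $(1,2)$, where $0<g_1<g_2<1$.*

The proof is in the appendices.

## Risk Bounds for SA-ME

### Counting Prominent Labels

Write $\bar w=\frac1m\sum_jw_j$.

**Lemma 2.** *Let $\varphi_j(x)=w_j\cdot x-A(x)$, where $\|w_j\|\le B$ and $A$ is bounded with $A(x)\ge\ln m+\bar w\cdot x$. Let $(Y,X)$ be any random pair in $[m]\times\mathcal X$, and let $X'$ be a copy of $X$ independent of the pair. For all $\lambda\ge0$,*

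$$\mathbb E\varphi_Y(X)-\mathbb E\varphi_Y(X')=\operatorname{Cov}(w_Y,X),\tag{1}$$

$$\mathbb E\varphi_Y(X)\le\mathbb E[w_Y\cdot X]+B\|\mathbb EX\|-\ln m,\tag{2}$$

$$(1+\lambda)\mathbb E\varphi_Y(X)-\mathbb E\varphi_Y(X')\le B\psi_1(\lambda)-\lambda\ln m.\tag{3}$$

*Proof.* In (1) the terms involving $A$ cancel, and (2) follows from $\|\bar w\|\le B$. Put $a=\|\mathbb EX\|$. By (1) and (2), the left side of (3) plus $\lambda\ln m$ is at most

$$
\mathbb E\big[w_Y\cdot((1+\lambda)X-\mathbb EX)\big]+\lambda Ba .
$$

We have $\mathbb E\|(1+\lambda)X-\mathbb EX\|^2\le(1+\lambda)^2-(1+2\lambda)a^2$. It remains to note that, by Cauchy-Schwarz,

$$
\sqrt{(1+\lambda)^2-(1+2\lambda)a^2}+\lambda a\le(1+\lambda)\sqrt{1+\frac{\lambda^2}{1+2\lambda}}=\psi_1(\lambda).\tag{4}
$$

□

By Jensen's inequality, the lemma applies to $\varphi_j=\ln\eta_j$. In addition, Gibbs' inequality gives

$$H(Y)\le-\mathbb E\ln\eta_Y(X').\tag{5}$$

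Together with (1), this yields

$$H(Y)+\mathbb E\ln\eta_Y(X)\le\operatorname{Cov}(w_Y,X).\tag{6}$$

**Theorem 3.** *For $\eta\in\mathcal F(B,m)$ and $\lambda\ge0$,*

$$\sum_j\max_{x\in\mathcal X}\eta_j(x)^{1+\lambda}\le m^{-\lambda}e^{B\psi_1(\lambda)}.$$

*Proof.* Call the sum $T$, and let $\xi_j$ maximize $\eta_j$. Take $\mathbb P(Y=j)=\eta_j(\xi_j)^{1+\lambda}/T$ and $X=\xi_Y$. Then $\ln T=H(Y)+(1+\lambda)\mathbb E\ln\eta_Y(X)$. Apply (5) and (3). □

Theorem 3 limits the number of labels that ever reach degree $\varepsilon$. This is not enough for Chebyshev distance, because many small degrees can move together and change a large one. We must count all labels on the region where some label is prominent.

**Theorem 4.** *For $\eta\in\mathcal F(B,m)$ and $0<\varepsilon\le1$, let $\mathcal X_\varepsilon(\eta)=\{x:\max_j\eta_j(x)\ge\varepsilon\}$. If this set is nonempty, then for all $\lambda\ge0$,*

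$$\sum_j\max_{x\in\mathcal X_\varepsilon(\eta)}\eta_j(x)\le\varepsilon^{-1-\lambda}m^{-\lambda}e^{B\psi_2(\lambda)}.$$

*Proof.* Call the sum $T$ and the maximizers $\xi_j$. Take $\mathbb P(Y=j)=\eta_j(\xi_j)/T$ and $X=\xi_Y$, so that $\ln T=H(Y)+\mathbb E\ln\eta_Y(X)$. Let $J$ be the top label at $X$. It is a function of $Y$, and $\eta_J(X)\ge\varepsilon$. Define nonnegative numbers by

$$
a=\|\mathbb EX\|,\quad b^2=\mathbb E\|\mathbb E[X|J]-\mathbb EX\|^2,\quad c^2=\mathbb E\|X-\mathbb E[X|J]\|^2,
$$

$$
a'=\|\mathbb Ew_J\|/B,\quad b'=\sqrt{1-a'^2},\quad t^2=\mathbb E\|\mathbb E[w_Y|J]-\mathbb Ew_Y\|^2/B^2 .
$$

Then $a^2+b^2+c^2\le1$, and Cauchy-Schwarz gives

$$
\operatorname{Cov}(w_J,X)\le Bbb',\qquad \mathbb E\operatorname{Cov}(w_Y,X\mid J)\le Bc\sqrt{1-t^2}.
$$

We bound $T$ in two ways. First, (6) and the law of total covariance give

$$\ln T\le B\big(bt+c\sqrt{1-t^2}\big).$$

Second, write $H(Y)=H(J)+H(Y|J)$. Apply (6) to $(J,X)$, and then to $(Y,X)$ conditionally on $J$. The result is

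$$\ln T\le B\big(bb'+c\sqrt{1-t^2}\big)+\ln(1/\varepsilon).$$

With $\rho=\min(t,b')$, the two bounds imply $\ln(\varepsilon T)\le B(b\rho+c\sqrt{1-\rho^2})$.

Next, (2) applied to $(J,X)$ gives $\ln(\varepsilon m)\le B(a+aa'+bb')$. Therefore

$$
\begin{aligned}
\frac{\ln(\varepsilon T)+\lambda\ln(\varepsilon m)}B
&\le a\lambda(1+a')+b(\rho+\lambda b')+c\sqrt{1-\rho^2}\\
&\le\sqrt{1+2\lambda\rho b'+2\lambda^2(1+a')}\\
&\le\sqrt{1+2\lambda+2\lambda^2+2\lambda a'(\lambda-a')}.
\end{aligned}\tag{7}
$$

The second step is Cauchy-Schwarz and the third uses $\rho\le b'$. The last expression is largest at $a'=\min(\lambda/2,1)$, where it equals $\psi_2(\lambda)$. □

Our risk bounds use the following counts:

$$M_1=\min(m,e^B),\qquad M_2=\min(m,e^{2B}),$$

$$
N_1=\min\Big\{m,\min_{0\le\lambda\le1+\sqrt2}\frac{e^{B\psi_1(\lambda)}}{\varepsilon^{1+\lambda}m^\lambda}\Big\},\qquad
N_2=\min\Big\{m,\inf_{\lambda\ge0}\frac{e^{B\psi_2(\lambda)}}{\varepsilon^{1+\lambda}m^\lambda}\Big\}.
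$$

### The Six Measures

Let $\hat w_j$ be the weights returned by SA-ME. Put

$$
v=\frac1m\sum_j(\hat w_j-w_j),\qquad r_j(x)=(\hat w_j-w_j-v)\cdot x,\qquad\Delta=\max_j\mathbb E_{x\sim\mathcal D}\,r_j(x)^2 .
$$

A label distribution determines its scores up to a common shift, so every $r_j$ vanishes on the training instances.

**Lemma 5.** *With probability at least $1-\delta$, $\Delta\le32B^2\ln((n+2)/\delta)/n$. Also, $\mathbb E\Delta\le32B^2\ln(n+2)/n$.*

This is a standard subspace estimate (Rudi, Camoriano, and Rosasco 2015). A short proof is in the appendices.

**Theorem 6.** *For every sample and every $0<\varepsilon\le1$, the risk of SA-ME is at most*

- *$\sqrt{M_1\Delta}$ for intersection, Clark and Canberra;*
- *$M_1\Delta/2$ for KL;*
- *$M_2\Delta$ for cosine;*
- *$\varepsilon+\sqrt{N_2\Delta}$ for Chebyshev.*

*Proof.* For $s\in[0,1]$, let $\eta^s\in\mathcal F(B,m)$ have weights $(1-s)w_j+s\hat w_j$. At each $x$, put $\bar r_s=\sum_j\eta^s_jr_j$ and $Q_s=\sum_j\eta^s_jr_j^2$. Then

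$$
\partial_s\ln\eta^s_j=r_j-\bar r_s,\qquad|\bar r_s|\le\sqrt{Q_s},\qquad\sum_j|\partial_s\eta_j^s|\le\sqrt{Q_s}.
$$

Theorem 3 with $\lambda=0$ gives $\sum_j\max_x\eta^s_j(x)\le M_1$. Hence $\mathbb E_xQ_s\le M_1\Delta$.

The intersection loss is total variation distance, so it is at most $\frac12\int_0^1\sqrt{Q_s}\,ds$. For Clark and Canberra we use

$$\frac{|p-q|}{p+q}=\tanh\frac{|\ln p-\ln q|}2\qquad(p,q>0).\tag{8}$$

This bounds the Clark loss by $\frac12(\frac1m\sum_jr_j^2)^{1/2}+\frac12\int_0^1\sqrt{Q_s}\,ds$, and the Canberra loss is no larger than the Clark loss. Taking expectations proves the first claim.

Taylor's formula for $s\mapsto\ln\sum_j\eta_je^{sr_j}$ gives

$$\mathrm{KL}(\eta,\hat\eta)=\int_0^1(1-s)(Q_s-\bar r_s^2)\,ds,$$

which proves the second.

For cosine, let $\tilde p_j=p_j^2/\|p\|^2$. This map doubles the weights of a model, and

$$\ell_{\cos}(p,q)=1-\sum_j\sqrt{\tilde p_j\tilde q_j}.\tag{9}$$

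The right side is at most $\frac12\mathrm{KL}(\tilde p,\tilde q)$. Apply the KL bound with $2B$ and $4\Delta$.

For Chebyshev, the function $s\mapsto\max(\eta^s_j(x),\varepsilon)$ changes only while $x\in\mathcal X_\varepsilon(\eta^s)$. Thus

$$
\max_j|\hat\eta_j-\eta_j|\le\varepsilon+\int_0^1\mathbf 1[x\in\mathcal X_\varepsilon(\eta^s)]\sqrt{Q_s}\,ds .
$$

By Theorem 4, the integrand has second moment at most $N_2\Delta$. □

For $B=1$, the class treated in (Wang and Geng 2019), the KL risk on well-specified data is thus at most $44\ln((n+2)/\delta)/n$ with probability $1-\delta$, whatever $m$ is.

### The Plug-in Decision

The plug-in classifier can be accurate long before any of the six measures is small.

**Theorem 7.** *For every sample and every $0<\varepsilon\le1$, the classification risk of SA-ME is at most $2\varepsilon+12\sqrt{N_1\Delta/\varepsilon}$.*

*Proof.* Let $j^*(x)$ and $\hat\jmath(x)$ be the top labels of $\eta$ and $\hat\eta$. Then

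$$
\eta_{j^*}-\eta_{\hat\jmath}\le\ln\eta_{j^*}-\ln\eta_{\hat\jmath}\le|r_{j^*}|+|r_{\hat\jmath}|.\tag{10}
$$

For any set $\mathcal K$ of labels, $\mathbb E_x\max_{j\in\mathcal K}|r_j|\le\sqrt{|\mathcal K|\Delta}$. This settles the case $N_1=m$. Otherwise, let $\lambda$ attain $N_1$.

By Theorem 3, the set $\mathcal J$ of labels that reach degree $\varepsilon$ somewhere has size at most $N_1$. If $N_1<1$, it is empty and the risk is at most $\varepsilon$. We may therefore assume $N_1\ge1$, and also $\Delta\le\varepsilon$, since otherwise the bound exceeds 1.

The remaining issue is that $\hat\jmath$ need not lie in $\mathcal J$. We show that it is nevertheless concentrated on few labels. Let

$$\Omega=\{x:\eta_{j^*}(x)\ge\varepsilon,\ r_{j^*}(x)\ge-1\},\qquad\varphi_j=\ln\eta_j+r_j .$$

Lemma 2 applies to $\varphi$, with weights $\hat w_j$ and $A(x)=\ln\sum_ke^{w_k\cdot x}+v\cdot x$. On $\Omega$ we have $\varphi_{\hat\jmath}\ge\varphi_{j^*}\ge\ln\varepsilon-1$.

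Take any $\Omega'\subseteq\Omega$ of probability at least $\varepsilon$. Draw $X$ from $\mathcal D$ conditioned on $\Omega'$, and set $Y=\hat\jmath(X)$. Since $X'$ is independent of $Y$, we have $\mathbb Er_Y(X')\le\sqrt{\Delta/\varepsilon}\le1$. By (5) and (3),

$$H(Y)\le1-\mathbb E\varphi_Y(X')\le\ln N_1+2+\lambda<\ln(100N_1).\tag{11}$$

Let $\mathcal K=\{k:\mathbb P(x\in\Omega,\hat\jmath=k)\ge\varepsilon/(100N_1)\}$, so that $|\mathcal K|\le100N_1/\varepsilon$. The event $\Omega'=\Omega\cap\{\hat\jmath\notin\mathcal K\}$ has probability below $\varepsilon$. Otherwise each value of $Y$ would have probability below $1/(100N_1)$, contradicting (11).

The risk now splits into four parts.

- Instances with top degree below $\varepsilon$ contribute at most $\varepsilon$.
- Other instances outside $\Omega$ have $\max_{j\in\mathcal J}|r_j|>1$, and contribute at most $\sqrt{N_1\Delta}$.
- The event $\Omega'$ contributes at most $\varepsilon$.
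- By (10), the rest contributes at most $\sqrt{N_1\Delta}+10\sqrt{N_1\Delta/\varepsilon}$. □

## Lower Bounds for All Learners

Each lower bound starts from a model in which $N$ disjoint groups of labels matter at $N$ different instances. One unit of norm then suffices to perturb the groups independently.

**Lemma 8.** *Let $B\ge2$. Fix a model in $\mathcal F(B-1,m)$, instances $x_1,\dots,x_N$, and disjoint label sets $G_1,\dots,G_N$. Put $k=\lceil2n/N\rceil$ and $\theta=k^{-1/2}$. Let $p_i^\pm$ be the distribution at $x_i$ after adding $\pm\theta$ to the scores in $G_i$. Then*

$$R_n(\ell)\ge\tfrac14\min_i\inf_q\big[\ell(p_i^+,q)+\ell(p_i^-,q)\big].$$

*Proof.* Let $\alpha=\sqrt{1-1/B}$. Using new coordinates, let $\mathcal D$ be uniform on the $Nk$ instances $x_{il}=(\alpha x_i,\mathbf e_{il}/\sqrt B)$. Draw independent uniform signs $\sigma_{il}$. Give label $j\in G_i$ the weight

$$\Big(w_j/\alpha,\ \theta\sqrt B\sum_{l\le k}\sigma_{il}\mathbf e_{il}\Big),$$

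and give every other label $(w_j/\alpha,0)$. The squared norms are at most $B(B-1)+B=B^2$.

The distribution at $x_{il}$ is $p_i^{\sigma_{il}}$, which depends on no other sign. With probability at least $1-n/(Nk)\ge\frac12$, the test instance is absent from the sample. Its sign is then still uniform. □

Note that $\theta\ge\frac12\min(1,N/n)^{1/2}$. Below, $c_0$ is a small positive absolute constant.

**Theorem 9.** *Let $B\ge2$.*

*(a) For all $m$ and $n$, $R_n$ is at least $c_0\min(1,M_1/n)^{1/2}$ for intersection, Clark and Canberra. It is at least $c_0\min(1,M_1/n)$ for KL and $c_0\min(1,M_2/n)$ for cosine.*

*(b) Let $0<\beta<2$ and $m=\lfloor e^{\beta B}\rfloor$, with $B$ large in terms of $\beta$. For classification and Chebyshev, $R_n\ge c_0\min(1,e^{\gamma B}/n)^{1/2}$, with $\gamma$ from Table 1.*

*Proof.* (a) Let $N=\min(m,\lfloor e^{B-1}\rfloor)\ge2$. Partition the labels into $N$ groups whose sizes are within a factor 2 of each other. Take $x_i=\mathbf e_i$, and $w_j=\ln(N-1)\,\mathbf e_i$ for $j\in G_i$.

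The odds of $G_i$ at $x_i$ lie in $[\frac12,2]$, so its mass stays in $[\frac17,\frac67]$ under shifts of size at most 1. Every log-degree therefore moves monotonically with the shift, at rate at least $\frac17$. By (8), for every $j$,

$$\frac{|p^+_{ij}-p^-_{ij}|}{p^+_{ij}+p^-_{ij}}\ge\tanh\frac\theta7\ge\frac\theta8 .$$

So the intersection, Clark and Canberra losses between $p_i^+$ and $p_i^-$ are at least $\theta/8$. All three satisfy the triangle inequality, the last two by (8) and subadditivity of $\tanh$. Lemma 8 gives their bounds.

The KL bound follows by Pinsker's and Jensen's inequalities. For cosine, the map $p\mapsto\tilde p$ is a bijection of the simplex that carries $\mathcal F(B,m)$ onto $\mathcal F(2B,m)$. The right side of (9) is at least half the squared total variation distance between $\tilde p$ and $\tilde q$. The intersection bound at $2B$ therefore gives the claim.

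(b) Write $B'=B-1$. In both constructions, all labels not otherwise specified get weight $-B'\mathbf e_0$. We measure exponentiated scores in units of $e^{B'(aa'+bb')}$. When $V\ge\beta$, these spare labels contribute at most $me^{-B'V}\le e^2$ in total.

*Classification.* If $\beta>1$, take the first tuple of Lemma 1. Otherwise take $b=b'=1$. For $i\le N=\min(\lfloor m/2\rfloor,\lfloor e^{B'bb'}\rfloor)$, set $x_i=a\mathbf e_0+b\mathbf e_i$ and create two labels of weight $B'(a'\mathbf e_0+b'\mathbf e_i)$. Let $G_i$ consist of one of them.

At $x_i$, these two labels contribute 1 each, and no label contributes more. The other pairs contribute at most 2 in total. After either shift, the partition function is at most 14. Predicting the label in $G_i$ loses at least $(1-e^{-\theta})/14$ under $p_i^-$. Any other prediction loses at least $(e^\theta-1)/14$ under $p_i^+$. Lemma 8 gives the bound.

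Classification loss is at most twice Chebyshev loss, so this also covers Chebyshev for $\beta\le1$.

*Chebyshev, $1<\beta<2$.* Take the second tuple of Lemma 1, and put

$$K_1=\lfloor e^{B'bb'}\rfloor,\qquad K_2=\lfloor e^{B'ca'}\rfloor,\qquad K_3=\lceil e^{B'(a-c)a'}\rceil .$$

Since $a\ge c$, rounding changes each number by at most a factor 2. For $i\le K_1$ and $l\le K_2$, create

- an instance $x_{il}=a\mathbf e_0+b\mathbf e_i+c\mathbf e_{il}$;
- one leading label for each $i$, of weight $B'(a'\mathbf e_0+b'\mathbf e_i)$;
- a group $G_{il}$ of $K_3$ labels, each of weight $B'(b'\mathbf e_i+a'\mathbf e_{il})$.

This uses at most $3e^{B'}\le m$ labels. At $x_{il}$ the contributions are as follows.

| Labels | Total contribution |
|---|---|
| Leading label $i$ | $1$ |
| Other leading labels | at most $1$ |
| $G_{il}$ | between $1$ and $2$ |
| Other groups with the same $i$ | at most $2$ |
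| All remaining groups | at most $2$ |

After shifting $G_{il}$, the partition functions satisfy $Z^\pm\le19$ and $Z^+-Z^-\ge2\theta$. The degree of leading label $i$ is $1/Z^\pm$, so it changes by at least $2\theta/361$. Apply Lemma 8 with $N=K_1K_2\ge e^{B'g_2(\beta)}/4$. □

Combining the upper and lower bounds gives the main result.

**Theorem 10.** *There is an absolute $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $\beta>0$, and let $m=\lfloor e^{\beta B}\rfloor$. For each task of Table 1 and all large $B$,*

$$C^{-1}e^{\gamma B}\le n_\ell(\varepsilon)\le CB^3e^{\gamma B},$$

*where $C$ depends only on $\varepsilon$ and $\beta$. For Chebyshev at $\beta=2$, the upper bound is replaced by $e^{o(B)}$. SA-ME attains every upper bound.*

*Proof.* The lower bounds follow from Theorem 9, and are trivial when $\gamma=0$.

For the upper bounds, use Theorems 6 and 7 with $\varepsilon/3$. For $\beta\le1$, every count is at most $m$. For $1<\beta<2$, choosing the $\lambda$ that attains $g_i(\beta)$ gives $N_i=O(e^{g_i(\beta)B})$.

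For $\beta\ge2$, we have $N_1=O(1)$, because $\psi_1(\lambda)=2\lambda$ at $\lambda=1+\sqrt2$. Since $\psi_2(\lambda)-2\lambda\to0$ as $\lambda\to\infty$, we have $N_2=O(1)$ for $\beta>2$ and $N_2\le e^{o(B)}$ for $\beta=2$.

All the risk bounds are concave in $\Delta$. Lemma 5 finishes the proof, as $\ln n=O(B)$ at the stated sample sizes. □

Since $\|p-q\|_\infty^2\le\|p-q\|^2\le2\|p-q\|_\infty$, the sum-squared loss has the same exponent as Chebyshev distance.

## Relation between LDL and Single-label Classification

Suppose now that each training instance carries only one label, drawn from $\eta(x)$. This is ordinary multinomial logistic regression.

**Theorem 11.** *Fix $0<\beta<2$ and $0<\varepsilon<1/10$. Let $m=\lfloor e^{\beta B}\rfloor$, and let $\gamma$ be the classification exponent. As $B\to\infty$:*

*(a) In every dimension, $B^{O(1)}e^{\gamma B}$ single labels suffice for expected classification risk $\varepsilon$.*

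*(b) In some dimension $d=O(B^3)$, $\Omega(e^{\gamma B})$ single labels are necessary, while $\lceil d/\varepsilon\rceil$ label distributions suffice.*

*Proof.* (a) Let $N=\max(2,\lfloor N_1\rfloor)$ and $\tau=(\ln N)/\varepsilon$. Consider randomized classifiers $\pi_j(x)\propto\exp(\tau u_j\cdot x)$ with $\|u_j\|\le B$, supported on a set of $N$ labels. Minimize the empirical mean of $1-\pi_y(x)$ over both the set and the weights.

By Theorem 3, one candidate uses the true weights on a set containing every label that reaches degree $\varepsilon$. Its excess error is at most $\varepsilon$ where the top degree is below $\varepsilon$. Elsewhere it is at most

$$\sum_j\pi_j(x)\,(w_{j^*}-w_j)\cdot x\le H(\pi(x))/\tau\le\varepsilon .$$

To control estimation error, we use a perceptron-type cover, as in (Zhang 2002). Let $\zeta=\varepsilon/(2\tau)$. Given $\|u\|\le B$, start from $u'=0$. Whenever $|(u-u')\cdot x_i|>\zeta$, add $\pm\zeta x_i$ to $u'$ with the matching sign. Each step lowers $\|u-u'\|^2$ by at least $\zeta^2$, so at most $(2n+1)^{B^2/\zeta^2}$ final vectors can occur.

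Replacing each $u_j$ by its $u_j'$ changes $\pi_y(x_i)$ by at most $2\tau\zeta=\varepsilon$. The loss class therefore has a uniform $\varepsilon$-cover on the sample with log-size at most

$$\Lambda=N\big(\ln m+B^2\zeta^{-2}\ln(2n+1)\big).$$

By Massart's lemma, its Rademacher complexity is at most $\varepsilon+\sqrt{2\Lambda/n}$. Symmetrization bounds the expected estimation error by twice this (Shalev-Shwartz and Ben-David 2014, Chapter 26). The expected excess error is thus at most $3\varepsilon+2\sqrt{2\Lambda/n}$, and rescaling $\varepsilon$ proves the bound. To output a deterministic classifier with the same expected error, add independent standard Gumbel variables to the scores $\tau u_j\cdot x$ once and take the maximizer.

(b) Use the classification tuple from Theorem 9, and let $N=\min(m,\lfloor e^{Bbb'}\rfloor)$. Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_N\perp\mathbf e_0$ in dimension $O(B^3)$, with $|u_i\cdot u_l|\le1/B$ for $i\ne l$.

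Let $\mathcal D$ be uniform on the points $x_i=a\mathbf e_0+bu_i$. Give label $i\le N$ the weight $B(a'\mathbf e_0+b'u_i)$, and all other labels $-B\mathbf e_0$. At $x_i$, label $i$ has degree at least $1/(2+e)>1/5$, and every other label has degree $o(1)$.

Now permute the names of the first $N$ labels uniformly at random. If $n\le N/4$, the top label of the test instance is absent from the sample with probability at least $3/4$. Its name is then uniform among at least $3N/4$ unseen names. The expected risk is therefore at least $3/20-o(1)$.

With label distributions, SA-ME is exact on the span of the training instances. Among $n+1$ vectors in $\mathbb R^d$, at most $d$ lie outside the span of the others. By exchangeability, the expected risk is at most $d/(n+1)$. □

## Conclusion

The six LDL measures are all sufficient for classification, but their costs differ exponentially once the number of labels exceeds $e^B$. In that range, additional labels make classification and Chebyshev estimation easier, and classification is strictly the easier of the two for $1<\beta<2$. SA-ME is optimal in exponent for every task.

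These are worst-case results for a well-specified model. The lower bounds for exact label distributions need high dimension, while the single-label lower bound does not. The decreasing curves also rely on all parameters being norm-bounded, since an unconstrained intercept could switch off the spare labels. The corresponding exponents for misspecified models remain open.

## Appendices

### Proof of Lemma 1

We have $U+\lambda V=a\lambda(1+a')+b(1+\lambda)b'+ca'$. For fixed $a'$, its maximum over $(a,b,c)$ is the last expression in (7). Hence $U+\lambda V\le\psi_2(\lambda)$, with equality at

$$a'=\min(\lambda/2,1),\qquad(a,b,c)\propto\big(\lambda(1+a'),\ (1+\lambda)b',\ a'\big).$$

For $\lambda>0$, this maximizer is unique and has $a\ge c>0$. Along this family $V$ is continuous, equals 1 at $\lambda=0$, and tends to 2 as $\lambda\to\infty$. Choose $\lambda>0$ with $V=\beta$. Then $U=\psi_2(\lambda)-\lambda\beta$, while $U\le\psi_2(\lambda')-\lambda'\beta$ for all $\lambda'\ge0$. Thus $U=g_2(\beta)$.

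If $c=0$, maximizing over $(a',b')$ gives the left side of (4), so $U+\lambda V\le\psi_1(\lambda)$. For $0\le\lambda\le1+\sqrt2$, equality holds at $a=\lambda/\sqrt{1+2\lambda}$ and $a'=a^2$. Along this family $V$ runs from 1 to 2. The same argument gives a tuple with $V=\beta$ and

$$U=g_1(\beta)=(1-a^2)\sqrt{1+a^2}>0 .$$

Each $g_i(\beta)$ is attained at a positive $\lambda$, so $g_i$ is strictly decreasing. The unrestricted maximizer is unique and has $c>0$, which gives $g_1<g_2$. It also has $a>0$, so $g_2\le\sqrt{1-a^2}<1$. □

### Proof of Lemma 5

Let $\Sigma=\mathbb E\,xx^\top$. Let $\kappa$ be the maximum of $u^\top\Sigma u$ over vectors $\|u\|\le1$ orthogonal to all training instances. Since $\|\hat w_j-w_j-v\|\le4B$, we have $\Delta\le16B^2\kappa$.

We use (Tropp 2012, Corollary 3.3): for a fixed symmetric matrix $P$ and a bounded random symmetric matrix $Z$,

$$\mathbb E\operatorname{tr}e^{P+Z}\le\operatorname{tr}\exp(P+\ln\mathbb Ee^Z).$$

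Since $e^{-t}\le1-t/2$ on $[0,1]$,

$$\ln\mathbb Ee^{-xx^\top}\preceq\mathbb Ee^{-xx^\top}-I\preceq-\Sigma/2 .$$

Set $W=n\Sigma/2-\sum_ix_ix_i^\top$. Applying the inequality $n$ times gives $\mathbb E\operatorname{tr}e^W\le d$. Also $\mathbb E\operatorname{tr}W\ge-n/2$, so

$$\mathbb E\operatorname{tr}(e^W-I-W)\le n/2 .$$

The function $e^t-1-t$ is nonnegative. On $t\ge0$ it is increasing and at least $e^t/2-1$. Moreover, $n\kappa/2\le\max(0,\lambda_{\max}(W))$. Hence $\mathbb Ee^{n\kappa/2}\le n+2$. Markov's and Jensen's inequalities give the two claims. □
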